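# An Echo-Balancing Algorithm for Private Online Optimization over Anonymous Time-Varying Unbalanced Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differentially private online convex optimization over networks with time-varying row-stochastic weights. Such weights give the nodes unequal influence, and existing corrections require node identifiers and an extra $N$-dimensional vector in every message. We show that neither is needed, even when a node sees only a weighted average of its neighbors' messages and never learns the weights. Each node adds noise to its message and correlates that noise with what comes back. This echo gives an exactly unbiased measurement of how much of the node's input the network has absorbed. The resulting algorithm is anonymous, sends $d$ numbers per round, is $\varepsilon$-differentially private over the whole horizon, and has $O(\sqrt T)$ regret. For mixing time $\tau$ and imbalance $\rho$, the regret is $\tilde O\big(N\sqrt{\rho(\tau+d/\varepsilon)T}\big)$. The coefficient $N\sqrt{\rho\tau}$ cannot be improved uniformly over the networks and horizons covered, even with identifiers and unlimited messages. Without private randomness, anonymous nodes suffer linear regret.

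## 1. Introduction

In online distributed optimization, $N$ nodes receive private streams of convex losses and try to make decisions that are good for their sum. A node in a broadcast network does not know who hears it. It therefore cannot form the column-stochastic weights used by push-sum [2], and the natural weight matrices are row-stochastic. Averaging with these matrices gives an input made by node $i$ at time $t$ a weight $\pi_{i,t}$, its *influence*. Unless the influences are corrected, the network minimizes the wrong function.

On a fixed graph, node $i$ can learn its influence by running an $N$-dimensional consensus iteration from the $i$-th basis vector, and can then divide its gradient by the result [3]. Xiong et al. [4] combined this device with online learning and differential privacy. Hu and Zhang [1] carried it to time-varying graphs and stated an $O(\sqrt T)$ regret bound. There, however, $\pi_{i,t}$ depends on future matrices, and Section 5 shows that their algorithm can have linear regret.

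The closest positive result is due to Liang, Song, and Yuan [5]. They identified the dependence on the future as the obstacle, and their PULM protocol achieves exact convergence for fixed smooth objectives. It still requires each node to know $N$ and its own index, and to send $d+N$ numbers per round.

Identifiers cannot simply be dropped: deterministic anonymous nodes with broadcast communication cannot compute averages [6]. Randomized methods approximate sums by propagating minima of exponential variables [7, 8]. These methods replace the averaging iteration and read neighbors' messages individually.

The algorithm of [1] transmits noise for privacy and an auxiliary vector for balance. Our starting point is that transmitted noise can do the work of the auxiliary vector. A node cannot predict its influence, but it can measure that influence afterwards and resend what was not absorbed. The contributions are as follows.

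- (i) We give a private algorithm with $O(\sqrt T)$ regret on time-varying row-stochastic networks (Theorems 1 and 2). It uses no identifiers, degrees, weights, or auxiliary message coordinates. To our knowledge, no such guarantee was known even for a fixed unbalanced graph.
- (ii) We show that the dependence on $N$, $\tau$, $\rho$, and $T$ is optimal up to logarithms, in the sense of Theorem 3, and that private randomness is necessary.
- (iii) We remove all prior knowledge of the network and the horizon at the cost of an arbitrarily slowly growing factor (Corollary 1).

Several ingredients are borrowed. The backlog is a form of error feedback [10]. Correlation with a private perturbation appears in stochastic approximation [11] and dynamic watermarking [12]. We also use randomized truncation [13], dual averaging [14], and blocking as in [9]. The new step is to use the echo to conserve the sum of the inputs in expectation, and to prove that the resulting feedback loop is stable.

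Section 2 sets up the problem, and Section 3 describes the algorithm. Section 4 contains the upper and lower bounds. Section 5 gives the counterexample, and Section 6 concludes.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm, $\Pi_X$ for projection onto $X$, and $\mathbf 1$ for the all-ones vector. For $y=(y_1,\dots,y_N)$ with $y_i\in\mathbb R^d$, let $\operatorname{osc}(y)=\max_{i,j}\|y_i-y_j\|$. The notation $\tilde O$ hides logarithms of $N$, $\rho$, and $T$.

## 2. Problem Formulation and Preliminaries

### 2.1. Graph Theory

In round $t$, each node $j$ broadcasts a vector $y_j\in\mathbb R^d$. Node $i$ receives only
$$\sum_j [A_t]_{ij}\,y_j,$$
where $A_t$ is an unknown row-stochastic matrix supported on the current digraph. The sequence $(A_t)$ may be deterministic or random. It is independent of the algorithm's random choices.

Let $\delta(A)=\frac12\max_{i,j}\sum_l|[A]_{il}-[A]_{jl}|$ be the Dobrushin coefficient. It is submultiplicative and satisfies $\operatorname{osc}(Ay)\le\delta(A)\operatorname{osc}(y)$.

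**Assumption 1.** There are an integer $\tau\ge1$ and constants $0<\pi_-\le\pi_+\le1$ such that, almost surely and for all $i,t$:

- (a) $\delta(A_{t+\tau-1}\cdots A_t)\le 1/2$.
- (b) The probability vector $\pi_t$ defined by $\lim_{s\to\infty}A_s\cdots A_t=\mathbf 1\pi_t^\top$ satisfies
$$\pi_{i,t}\le\pi_+,\qquad \mathbb E[\pi_{i,t}\mid A_1,\dots,A_{t-1}]\ge\pi_-.$$

The limit exists by (a), and $\pi_t^\top=\pi_{t+1}^\top A_t$. We call $\rho=\pi_+/\pi_-$ the *imbalance*.

Assumption 1 covers the usual setting, in which every $B$ consecutive graphs have a strongly connected union, self-loops are present, and positive weights are at least $a>0$. Indeed, every product of $(N-1)B$ consecutive matrices then has all entries at least $a^{(N-1)B}$. It also follows from the properties listed in [1, Lemma 1]. In addition, it allows random outages during which a node has no influence at all.

### 2.2. Differential Privacy

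Two loss sequences are *adjacent* if they differ in one function $f_{i,t}$.

**Definition 1** (see [15]). An algorithm is $\varepsilon$-differentially private if, for all adjacent loss sequences, the probabilities of any event determined by all messages and decisions differ by a factor of at most $e^\varepsilon$.

### 2.3. Problem Formulation

At the start of round $t$, node $i$ chooses $x_{i,t}\in X$. It then obtains a subgradient $g_{i,t}$ of $f_{i,t}$ at that point.

**Assumption 2.** The set $X\subset\mathbb R^d$ is nonempty, closed, convex, and contained in the ball of radius $R$ about the origin. The losses are convex and fixed in advance, and their subgradients on $X$ have norm at most $G$.

With $f_t=\sum_i f_{i,t}$, the regret of node $j$ is
$$\mathrm{Reg}_j(T)=\sum_{t=1}^T f_t(x_{j,t})-\min_{x\in X}\sum_{t=1}^T f_t(x).$$

An algorithm is *anonymous* if all nodes run the same program from the same initial state. Nodes have independent private coins and may share public coins. Remark 2 removes the public coins.

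## 3. Differentially Private Distributed Online Algorithm

Fix $T\ge2$ and set
$$n=\min\{N,\lceil2\log_2T\rceil\},\qquad \alpha=\frac1{1+2n/d},\qquad \beta=\frac{\alpha}{\pi_+},\qquad H=\frac\rho\alpha,\tag{1}$$
$$q=\frac1{4H},\qquad p=\frac{nq}{6N},\qquad \theta=\frac1{200H(1+\beta\sqrt n)},\tag{2}$$
$$L=\max\big\{\tau\lceil\log_2(1/\theta)\rceil,\ \lceil 2d/\varepsilon\rceil\big\}.\tag{3}$$
Since $1\le H\le3N\rho$ and $\beta\le N$, we have $L=O(\tau\log(2N\rho)+d/\varepsilon)$. The stepsize $\eta$ is specified in Theorem 2.

Time is divided into blocks. Block $k$ starts at round $t_k$ and consists of $J_k$ segments of $L$ rounds each. The $J_k$ are independent public random variables with $\mathbb P(J_k\ge l)=2^{1-l}$ for $l\ge1$.

Node $i$ holds a state $z_{i,k}$ and a *backlog* $e_{i,k}$, both in $\mathbb R^d$ and initially zero. Throughout block $k$ it plays
$$x_{i,t}=\Pi_X(-\eta z_{i,k}),\tag{4}$$
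and it records the sum $h_{i,k}$ of its subgradients.

At the start of the block, the node draws a probe $\zeta_{i,k}$ uniformly from $\{\pm d^{-1/2}\}^d$ and forms
$$y_i^{(0)}=z_{i,k}+\beta\big(e_{i,k}+\sqrt n\,\|e_{i,k}\|\,\zeta_{i,k}\big).\tag{5}$$
In each round it broadcasts its current value and replaces that value by the received average. Let $y_i^{(l)}$ be the value after $l$ segments. At the end of the block it sets $z_{i,k+1}=y_i^{(J_k)}$ and computes its *echo* $a_{i,k}$:
$$\hat y_i=y_i^{(1)}+\sum_{l=2}^{J_k}2^{l-1}\big(y_i^{(l)}-y_i^{(l-1)}\big),\qquad a_{i,k}=\frac{\langle\hat y_i-z_{i,k},\zeta_{i,k}\rangle}{\sqrt n}.\tag{6}$$

Let $u_{i,k}=e_{i,k}/\|e_{i,k}\|$, with $u_{i,k}=0$ if $e_{i,k}=0$. The new backlog is
$$e_{i,k+1}=\frac{\kappa_{i,k}}{1-q}\,(e_{i,k}-a_{i,k}u_{i,k})+\frac{\chi_{i,k}}{p}\,(h_{i,k}+\nu_{i,k}).\tag{7}$$
Here $\kappa_{i,k}\sim\mathrm{Bernoulli}(1-q)$, $\chi_{i,k}\sim\mathrm{Bernoulli}(p)$, and the coordinates of $\nu_{i,k}$ are Laplace with scale $2G\sqrt d/\varepsilon$. All these draws are private and independent.

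> **Algorithm 1: Echo balancing, run by every node $i$.**
>
> Set $z_{i,1}=e_{i,1}=0$. For $k=1,2,\dots$:
> 1. Choose the decision by (4) and the first message by (5).
> 2. For $J_kL$ rounds, average with the neighbors and accumulate subgradients.
> 3. Keep the final average as $z_{i,k+1}$.
> 4. Compute the echo by (6) and update the backlog by (7).

*Remark 1.* Messages have $d$ coordinates, and each node stores a constant number of vectors. The echo estimates how much of the backlog has been delivered. The two Bernoulli variables do not change expectations. Their purpose is to leave at most $n$ backlogs nonzero with high probability, which limits interference between probes. All results remain valid if $N$ is replaced, in both the parameters and the bounds, by an upper bound on the number of nodes.

Let $\mathcal F_k$ be generated by the entire matrix sequence and all random choices in blocks before $k$. Define
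$$\bar z_k=\sum_i\pi_{i,t_k}z_{i,k},\qquad o_k=\operatorname{osc}(z_{1,k},\dots,z_{N,k}).$$
The first lemma shows that $\hat y_i$ is an unbiased estimate of a consensus value that depends on the infinite future.

**Lemma 1.** *In block $k$, we have $\bar z_{k+1}=\sum_i\pi_{i,t_k}y_i^{(0)}$ and $o_{k+1}\le\theta\operatorname{osc}(y^{(0)})$. Moreover,*
$$\mathbb E[\hat y_i\mid\mathcal F_k,\zeta_{1,k},\dots,\zeta_{N,k}]=\bar z_{k+1},\qquad \|\hat y_i-\bar z_{k+1}\|\le5\theta\operatorname{osc}(y^{(0)}).$$

*Proof.* The first identity follows from $\pi_t^\top=\pi_{t+1}^\top A_t$.

Define $y^{(l)}$ for all $l$ by continuing the averaging indefinitely. This sequence does not depend on $J_k$, and each $y_i^{(l)}$ converges to $\bar z_{k+1}$. By (3), $\operatorname{osc}(y^{(l)})\le\theta^l\operatorname{osc}(y^{(0)})$, which gives the bound on $o_{k+1}$.

All later values lie in the convex hull of the current ones. Hence
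$$\|y_i^{(1)}-\bar z_{k+1}\|\le\theta\operatorname{osc}(y^{(0)}),\qquad \|y_i^{(l)}-y_i^{(l-1)}\|\le\theta^{l-1}\operatorname{osc}(y^{(0)}).$$
The error bound follows from $\theta+\sum_{l\ge2}(2\theta)^{l-1}\le5\theta$. The $l$-th term of (6) is present with probability $2^{1-l}$, so the conditional expectation telescopes to $\bar z_{k+1}$. ∎

## 4. Main Results

Assumptions 1 and 2 hold throughout Sections 4.1 and 4.2.

### 4.1. Differential Privacy Analysis

**Theorem 1.** *Algorithm 1 is $\varepsilon$-differentially private over the whole horizon.*

*Proof.* Fix the matrices and all random choices except the Laplace vectors. Messages and decisions are then functions of the vectors $\tilde h_{i,k}=h_{i,k}+\nu_{i,k}$. In particular, the decisions in block $k$ are determined by these vectors from earlier blocks.

The joint density of the $\tilde h_{i,k}$ is therefore a product of conditional Laplace densities. Changing one loss changes the center of one factor, by at most $2G\sqrt d$ in $\ell_1$ norm. The density ratio is thus at most $e^\varepsilon$. Averaging over the fixed quantities preserves the privacy inequality. ∎

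### 4.2. Regret Analysis

Within a block we often omit the index $k$. Put
$$s_i=\|e_i\|,\qquad \alpha_i=\beta\pi_{i,t_k}\in[0,\alpha],\qquad \mathcal S=\{i:e_i\ne0\},$$
$$V=\sum_i s_i^2,\qquad W=\sum_i\alpha_is_i^2,\qquad U=\sum_i\alpha_i^2s_i^2.$$
Since $U\le\alpha W$, the choice of $\alpha$ gives
$$(1+2n/d)\,U\le W.\tag{8}$$
The central quantity is the total held by the network and the backlogs:
$$S_k=\bar z_k+\sum_i e_{i,k},\qquad \gamma_k=S_{k+1}-S_k.$$

**Lemma 2** (conservation in expectation). *We have $a_i=\alpha_is_i+b_i+c_i$, where $b_i$ and $c_i$ have mean zero given $\mathcal F_k$. If $|\mathcal S|\le n$, then*
$$\sum_{i\in\mathcal S}\mathbb E[b_i^2\mid\mathcal F_k]\le\frac{2nU}d,\qquad \Big(\sum_{i\in\mathcal S}c_i^2\Big)^{1/2}\le o_k+5\theta\operatorname{osc}(y^{(0)}).\tag{9}$$
*Whatever the size of $\mathcal S$,*
$$\mathbb E[\gamma_k\mid\mathcal F_k]=\mathbb E\Big[\sum_i h_{i,k}\,\Big|\,\mathcal F_k\Big].\tag{10}$$

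*Proof.* Let $\mu=\sum_j\alpha_je_j$. By Lemma 1 and (5),
$$\bar z_{k+1}-\bar z_k=\mu+\sqrt n\sum_j\alpha_js_j\zeta_j.$$
Since $\|\zeta_i\|=1$, the stated decomposition holds with
$$b_i=\Big\langle\frac\mu{\sqrt n}+\sum_{j\ne i}\alpha_js_j\zeta_j,\ \zeta_i\Big\rangle,\qquad c_i=\frac{\langle(\bar z_k-z_{i,k})+(\hat y_i-\bar z_{k+1}),\ \zeta_i\rangle}{\sqrt n}.$$
The probes are independent and centered, so $b_i$ and the first part of $c_i$ have conditional mean zero. The second part of $c_i$ has conditional mean zero by Lemma 1.

If $|\mathcal S|\le n$, then $\|\mu\|^2\le nU$. As $\mathbb E[\zeta_i\zeta_i^\top]=I/d$,
$$\mathbb E[b_i^2\mid\mathcal F_k]\le\frac{\|\mu\|^2/n+U}{d}\le\frac{2U}d.$$
Lemma 1 also gives $|c_i|\le(o_k+5\theta\operatorname{osc}(y^{(0)}))/\sqrt n$. This proves (9).

Write $e_i^+=e_i-a_iu_i$. Since $\sum_i\alpha_is_iu_i=\mu$, the unknown weighted sum $\mu$ cancels from $\gamma_k$:
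$$\gamma_k=\sqrt n\sum_j\alpha_js_j\zeta_j-\sum_{i\in\mathcal S}b_iu_i-\sum_{i\in\mathcal S}c_iu_i+\sum_i\Big(\frac{\kappa_i}{1-q}-1\Big)e_i^++\sum_i\frac{\chi_i}p\tilde h_i.\tag{11}$$
The first four terms have conditional mean zero, and the last gives (10). ∎

In (10), every node's gradient has weight exactly one. This is the property for which column stochasticity is normally required. It remains to control the backlogs, since each node's probe adds noise to every other node's echo.

Let $K=\lceil T/L\rceil$, so that the first $K$ blocks cover the horizon. Set all losses after round $T$ to zero. Let $I_k$ be the indicator that at most $n$ backlogs are nonzero at the start of each of blocks $1,\dots,k$. It is $\mathcal F_k$-measurable and nonincreasing in $k$. Define
$$\|Y\|_k=\big(\mathbb E[I_k\|Y\|^2]\big)^{1/2},\qquad v_k=\mathbb E[I_kV],\qquad w_k=\mathbb E[I_kW],$$
$$\Gamma=3LG,\qquad Q=\frac{12NH\Gamma}{\sqrt n},\qquad P=Q\sqrt{n/H}=36NLG\sqrt H.$$
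We have $\mathbb EJ_k=2$ and $\mathbb EJ_k^2=6$. Together with (3), this gives
$$\mathbb E[\|\tilde h_{i,k}\|^2\mid\mathcal F_k]\le6L^2G^2+8d^2G^2/\varepsilon^2\le\Gamma^2.\tag{12}$$

**Lemma 3** (stability). *We have $\mathbb P(I_K=0)\le1/T$. For every $k$,*
$$v_k\le Q^2,\qquad \|o_k\|_k\le\frac Q{50H}.\tag{13}$$
*Furthermore, $\sum_{k=1}^Kw_k\le KQ^2/H$.*

*Proof.* If $n=N$, then $I_K=1$. Suppose $n<N$. A nonzero $e_{i,k}$ requires an earlier block with $\chi_i=1$, followed by $\kappa_i=1$ in all later blocks before $k$. These events are independent across nodes, and each has probability at most $p/q=n/(6N)$. The probability that at least $n$ of them occur is at most
$$\binom Nn\Big(\frac n{6N}\Big)^n\le2^{-n}\le T^{-2}.$$
A union bound over $K\le T$ blocks proves the first claim.

We prove (13) by induction. Both quantities vanish for $k=1$. Assume (13) holds at $k$.

*Step 1: disagreement.* By (5), $\operatorname{osc}(y^{(0)})\le o_k+4\beta\sqrt{nV}$. Therefore
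$$\theta\,\|\operatorname{osc}(y^{(0)})\|_k\le4\theta(1+\beta\sqrt n)Q=\frac Q{50H}.$$
Lemma 1 now gives the bound on $o_{k+1}$. By (9),
$$\Big\|\Big(\sum_{i\in\mathcal S}c_i^2\Big)^{1/2}\Big\|_k\le\frac{6Q}{50H}\le\frac Q{8H}.\tag{14}$$

*Step 2: subtracting the echo.* For $i\in\mathcal S$ we have $\|e_i^+\|=|(1-\alpha_i)s_i-b_i-c_i|$, and otherwise $e_i^+=0$. On $\{I_k=1\}$, (8) and (9) give
$$\sum_{i\in\mathcal S}\mathbb E\big[((1-\alpha_i)s_i-b_i)^2\mid\mathcal F_k\big]\le V-2W+(1+2n/d)U\le V-W.$$
Let $v_k^+=\mathbb E[I_k\sum_i\|e_i^+\|^2]$. Minkowski's inequality and (14) yield
$$\sqrt{v_k^+}\le\sqrt{v_k-w_k}+\frac Q{8H}.$$

The variables $t_k$, $I_k$, and $s_i$ are determined by the earlier coins and the matrices before round $t_k$. Conditioning on these and using Assumption 1(b) gives $w_k\ge\beta\pi_-v_k=v_k/H$. Since $v_k\le Q^2$, we obtain both
$$v_k^+\le\Big(1-\frac3{8H}\Big)^2Q^2\qquad\text{and}\qquad v_k^+\le v_k-w_k+\frac{Q^2}{3H}.\tag{15}$$

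*Step 3: adding the new input.* Expand the square in (7). Cross terms occur only for $i\in\mathcal S$, so Cauchy–Schwarz and (12) give
$$v_{k+1}\le\frac{v_k^+}{1-q}+2\sqrt n\,\Gamma Q+\frac{N\Gamma^2}p.$$
Here $N\Gamma^2/p=Q^2/(6H)$, and $2\sqrt n\,\Gamma Q\le Q^2/(6H)$ because $n\le N$. Also $(1-q)^{-1}\le1+1/(3H)$. Thus
$$v_{k+1}\le\Big(1+\frac1{3H}\Big)v_k^++\frac{Q^2}{3H}.\tag{16}$$

For $H\ge1$,
$$\Big(1+\frac1{3H}\Big)\Big(1-\frac3{8H}\Big)^2\le \exp\Big(-\frac5{12H}\Big)\le1-\frac1{3H}.$$
The first bound in (15) therefore gives $v_{k+1}\le Q^2$, completing the induction. The second, with (16) and $v_k^+\le Q^2$, gives $v_{k+1}\le v_k-w_k+Q^2/H$. Summing over $k$ proves the last claim. ∎

**Lemma 4.** $\sum_{k=1}^K\|\gamma_k\|_k^2\le7KP^2$.

*Proof.* We bound the five terms of (11) in the norm $\|\cdot\|_k$.

- On $\{I_k=1\}$, the first two have conditional second moments at most $nU$ and $2n^2U/d$. By (8), their norms sum to at most $\sqrt{2nw_k}$.
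- By (14), the third has norm at most $\sqrt n\,Q/(8H)\le P/8$.
- By independence of the $\kappa_i$, the fourth has squared norm $qv_k^+/(1-q)\le Q^2/(3H)\le P^2/3$.
- By (12), the fifth has squared norm at most $N^2\Gamma^2+N\Gamma^2/p\le(5P/12)^2$.

Hence $\|\gamma_k\|_k\le\sqrt{2nw_k}+1.2P$, and so $\|\gamma_k\|_k^2\le4nw_k+3P^2$. Lemma 3 gives $n\sum_kw_k\le KP^2$. ∎

**Theorem 2.** *With $\eta=R/(P\sqrt{8K})$, every node $j$ satisfies*
$$\mathbb E[\mathrm{Reg}_j(T)]\le150\,NGR\sqrt{HLT}.$$
*In terms of the network parameters,*
$$\mathbb E[\mathrm{Reg}_j(T)]=O\!\left(NGR\sqrt{\rho\Big(1+\frac{\min\{N,\log T\}}d\Big)\Big(\tau\log(2N\rho)+\frac d\varepsilon\Big)T}\right).$$
*In particular, the regret on a given network is $O(\sqrt T)$, with no logarithmic factor in $T$.*

*Proof.* The regret in any round is at most $2NGR$, so we may assume $L\le T$. Fix $x^*\in X$ and let $\tilde x_k=\Pi_X(-\eta S_k)$. The function
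$$\Phi(S)=\max_{x\in X}\Big\{-\langle S,x\rangle-\frac{\|x\|^2}{2\eta}\Big\}$$
has the $\eta$-Lipschitz gradient $-\Pi_X(-\eta S)$. Consequently,
$$\Phi(S_{k+1})\le\Phi(S_k)-\langle\gamma_k,\tilde x_k\rangle+\frac\eta2\|\gamma_k\|^2.$$
Sum this over the blocks with $I_k=1$, which form an initial segment. Using $S_1=0$, $\Phi(0)\le0$, and $\Phi(S)\ge-\langle S,x^*\rangle-R^2/(2\eta)$, we get
$$\sum_{k\le K}I_k\langle\gamma_k,\tilde x_k-x^*\rangle\le\frac{R^2}{2\eta}+\frac\eta2\sum_{k\le K}I_k\|\gamma_k\|^2.$$
Both $I_k$ and $\tilde x_k$ are $\mathcal F_k$-measurable. By (10) and Lemma 4,
$$\mathbb E\sum_{k\le K}I_k\Big\langle\sum_ih_{i,k},\tilde x_k-x^*\Big\rangle\le\frac{R^2}{2\eta}+\frac72\eta KP^2.\tag{17}$$

Now take a round $t$ in a block with $I_k=1$. Projection is nonexpansive, so
$$\|x_{i,t}-\tilde x_k\|\le\eta(o_k+\sqrt{nV}),\qquad \|x_{j,t}-x_{i,t}\|\le\eta o_k.$$
Convexity and the subgradient bound give
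$$f_{i,t}(x_{j,t})-f_{i,t}(x^*)\le\langle g_{i,t},\tilde x_k-x^*\rangle+\eta G(\sqrt{nV}+2o_k).$$
Sum the last term over the nodes and the rounds of the block. Since $J_k$ is independent of $\mathcal F_k$, (13) bounds its expected contribution by
$$2NLG\eta\Big(\sqrt n\,Q+\frac Q{25H}\Big)\le\frac{\eta P^2}2.$$

Blocks with $I_k=0$ contribute at most $2NGRT\cdot\mathbb P(I_K=0)\le2NGR$ in expectation. Combining these estimates with (17),
$$\mathbb E\sum_{t\le T}\big(f_t(x_{j,t})-f_t(x^*)\big)\le\frac{R^2}{2\eta}+4\eta KP^2+2NGR=RP\sqrt{8K}+2NGR.$$
Finally, $K\le2T/L$ gives $RP\sqrt{8K}\le144NGR\sqrt{HLT}$. ∎

For time-invariant losses, convexity shows that each node's average decision has expected optimality gap $O(T^{-1/2})$ for the true, unweighted sum.

*Remark 2* (no public coins). Let $r=T^{-2}$. Take $\mathbb P(J_k\ge l)=r^{l-1}$, use the weights $r^{1-l}$ in (6), and lengthen $L$ by $O(\tau\log T)$ so that each segment contracts by $2r\theta$. Lemma 1 and the moment bounds on $J_k$ still hold, so the proof is unchanged. With probability at least $1-1/T$, all of the first $K$ blocks have one segment. Simply fixing $J_k=1$ therefore adds at most $2NGR$ to the expected regret, and Theorem 2 holds with the longer $L$.

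**Corollary 1** (no network knowledge). *Let $\varphi\ge1$ be any nondecreasing unbounded function. There is a single anonymous $\varepsilon$-differentially private algorithm, depending only on $X$, $G$, $\varepsilon$, and $\varphi$, whose expected regret is $O(\varphi(T)\sqrt T)$ on every network of any size that satisfies Assumption 1. The implied constant may depend on the network.*

*Proof.* Restart Algorithm 1 in epochs of lengths $2^s$, $s\ge1$. In epoch $s$, use $\pi_+=1$ and the guess $m_s=\lceil\varphi(2^{s-1})^{1/3}\rceil$ for each of $N$, $\tau$, and $1/\pi_-$. After finitely many epochs, the guesses are valid upper bounds.

The proof of Theorem 2 applies to any fixed comparator. It also applies to a partial epoch, by setting the remaining losses to zero. Each valid epoch thus contributes $O(m_s^3\,2^{s/2})$, and these terms sum to $O(\varphi(T)\sqrt T)$. Each loss affects only one epoch, so privacy is preserved. ∎

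### 4.3. Lower Bounds

**Theorem 3.** *Let $X$ be the ball of radius $R$ and let $N\ge2$. Parts (a) and (b) hold for all algorithms, including nonprivate ones with identifiers and unlimited, individually readable messages.*

- *(a) For every $T\ge\tau$, some instance satisfying Assumption 1 with $\rho=1$ forces expected regret at least $NGR\sqrt{\tau T}/4$.*
- *(b) For even $N$, $\rho\ge4$, and $T=\tau\lfloor\rho/4\rfloor$, some instance satisfying Assumption 1 forces expected regret at least $NGR\sqrt{\rho\tau T}/12$.*
- *(c) In the model of Section 2.1, every anonymous algorithm without private coins has expected regret at least $GRT$ on some fixed three-node network with $\tau=1$ and $\rho=2$.*

Part (a) is a standard delay argument of the kind used in [9]. Part (c) adapts the symmetry argument of [6].

*Proof.* Let $\ell(x)$ be $G$ times the first coordinate of $x$.

(a) Take $A_t=\mathbf 1\mathbf 1^\top/N$ when $\tau$ divides $t$, and $A_t=I$ otherwise. There are $m=\lfloor T/\tau\rfloor$ complete periods. In period $b$, give every node except node 1 the loss $\sigma_b\ell$, where the $\sigma_b$ are independent uniform signs. All other losses are zero.

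Node 1's decisions in period $b$ are independent of $\sigma_b$. By Khintchine's inequality, its expected regret is
$$(N-1)GR\tau\,\mathbb E\Big|\sum_{b\le m}\sigma_b\Big|\ge(N-1)GR\tau\sqrt{m/2}\ge\frac{NGR\sqrt{\tau T}}4.$$
Some fixed choice of signs attains this bound.

(b) When $\tau$ divides $t$, let all rows of $A_t$ be equal. Independently at each such time, the common row is uniform on all nodes with probability $2/\rho$, and uniform on the first half otherwise. At other times let $A_t=I$. Assumption 1 holds with $\pi_+=2/N$ and $\pi_-=2/(\rho N)$.

Give the first half zero losses and the second half the constant loss $\sigma\ell$, where $\sigma$ is a uniform sign. The regret in each round is nonnegative. With probability at least $1/2$, the first half hears nothing from the second by time $T$. On that event, node 1's decisions are independent of $\sigma$. For one choice of sign, its expected regret is therefore at least $NGRT/4$. The claim follows from $T\ge\rho\tau/8$.

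(c) Compare two instances. In the first, all rows are $(\frac14,\frac14,\frac12)$ and the losses are $(\ell,\ell,-\ell)$. In the second, all rows are $(\frac12,\frac14,\frac14)$ and the losses are $(\ell,-\ell,-\ell)$.

Fix the public coins. Each loss type has total weight $1/2$ in both instances. By induction on time, nodes of the same type have identical views within and across the instances. Node 1 thus makes the same decisions in both. The global losses are $\ell$ and $-\ell$, so its two regrets sum to $2GRT$. ∎

*Remark 3.* Suppose $d/\varepsilon\le\tau$. For bounded imbalance, part (a) shows that Theorem 2 is optimal up to logarithms for every $T\ge\tau$. Part (b) shows that no bound proportional to $\sqrt T$ and valid for all horizons can have a coefficient of smaller order than $NGR\sqrt{\rho\tau}$. That part uses random matrices and one particular horizon. We do not claim that the factor $\sqrt\rho$ is necessary for deterministic sequences or longer horizons, or that the privacy term $d/\varepsilon$ is optimal.

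## 5. An Example

We now show analytically that rescaling gradients from the past matrices does not suffice. Consider the iteration
$$z_{i,t}=\Pi_X\Big(\sum_j[A_t]_{ij}(x_{j,t}+\xi_{j,t})\Big),\qquad x_{i,t+1}=\Pi_X\Big(z_{i,t}-\frac{r_{i,t}\nabla f_{i,t}(z_{i,t})}{\sqrt t}\Big).\tag{18}$$
Here the $\xi_{j,t}$ are independent centered noises of variance $O(1/t)$, and $r_{i,t}$ is a deterministic function of $A_1,\dots,A_t$. The algorithm of [1] is the case $r_{i,t}=1/[A_{t-1}\cdots A_1]_{ii}$.

Take $N=2$ and $X=[-1,1]$. Let $A^{(i)}$ be the matrix whose two rows both put weight $3/4$ on node $i$. On sequences of these two matrices, the factors of [1] lie in $[1,4]$.

**Proposition 1.** *Suppose that $0<c\le r_{i,t}\le C$ on all such sequences. Then some sequence of these matrices and of linear losses, fixed in advance, gives (18) expected regret $2T-O(\sqrt T)$.*

*Proof.* Choose $A_1$ arbitrarily. Given $A_1,\dots,A_t$, let $i$ be a node with the larger factor $r_{i,t}$. Give it the loss $x$, give the other node the loss $-2x$, and set $A_{t+1}=A^{(i)}$. This construction does not depend on the noise.

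The global loss is always $-x$, minimized at $1$. However, the rescaled gradients, weighted by a row of $A_{t+1}$, sum to at least $\frac34r_{i,t}-\frac12r_{i,t}\ge c/4$.

The two nodes share the same value $z_t$. Put $D_t=z_t+1\in[0,2]$. Nonexpansiveness of projection and Jensen's inequality give
$$\mathbb ED_{t+1}^2\le\mathbb ED_t^2-\frac c{2\sqrt t}\,\mathbb ED_t+O(1/t).$$
Multiplying by $\sqrt t$ and summing yields $\sum_{t\le T}\mathbb ED_t=O(\sqrt T)$. Since $|x_{j,t+1}-z_t|=O(t^{-1/2})$, the expected regret is $\sum_{t\le T}\mathbb E(1-x_{j,t})=2T-O(\sqrt T)$. ∎

Thus Theorem 2 of [1] does not hold as stated. Its inequality (38) replaces unequal weights by their infimum in a sum whose terms may be negative. The same instance satisfies Assumption 1 with $\tau=1$ and $\rho=3$, so Algorithm 1 has regret $O(\sqrt T)$ on it.

## 6. Conclusion

Anonymous nodes that see only unknown, time-varying weighted averages can minimize the unweighted sum of their losses, privately and with regret of the optimal order $\sqrt T$. Correlating with their own noise lets them conserve the total input in expectation, without out-degrees or indexed auxiliary vectors. The analysis assumes synchronous rounds, noiseless averaging, and matrices independent of the probes. Relaxing these assumptions and finding the optimal privacy term remain open.
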